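# Optimal query exponents for normalizing constants under isoperimetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, in every dimension $d$, how the query complexity of estimating the normalizing constant of a log-smooth density grows with its Poincaré or log-Sobolev condition number $\kappa$. Up to a factor $(d\log\kappa)^{O(d)}$, it is $\kappa^{1/2}$ for $d=1$, $\kappa$ for $2\le d\le4$, and $\kappa^{(d+2)/6}$ for $d\ge5$. In particular, integration has the same exponent as sampling if and only if $d\le4$. The upper bound comes from a counting algorithm for reversible Markov chains, which examines $\widetilde O(\tau+(N\tau)^{1/3})$ of the $N$ states when the relaxation time is $\tau$. The lower bound builds an expander out of two-dimensional sheets that touch at hidden points.

**Keywords:** log-Sobolev inequality, normalizing constant, non-log-concave sampling, Poincaré inequality, query complexity

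## 1 Introduction

How many evaluations of a smooth potential $V$ does it take to estimate $Z=\int_{\mathbb R^d}e^{-V}$, if the distribution $\mu\propto e^{-V}$ is known to be easy to sample? The number $Z$ is the evidence of a Bayesian model and the partition function of an energy-based model. For log-concave $\mu$, annealing reduces its estimation to polynomially many sampling problems (Dyer et al., 1991; Lovász and Vempala, 2006; Ge et al., 2020), much as counting reduces to sampling for self-reducible problems (Jerrum et al., 1986).

Sampling does not need log-concavity. A log-Sobolev or Poincaré inequality is enough (Vempala and Wibisono, 2019; Chen et al., 2022). The cost is then nearly linear in the condition number $\kappa$, the product of the smoothness and isoperimetric constants, and linear dependence is necessary (Zhou and Suzuki, 2026).

Guarantees for $Z$, in contrast, rest on assumptions about a whole annealing path, such as Poincaré inequalities along it (Andrieu et al., 2016) or a bound on its Wasserstein action (Guo et al., 2025). Guo et al. point to the relationship between the two tasks beyond log-concavity as a direction for research. The known lower bounds for $Z$ either concern log-concave targets (Ge et al., 2020) or impose no isoperimetry (Holzmüller and Bach, 2025).

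Here we assume isoperimetry of the target alone. Its mass then lies in about $\kappa^{d/2}$ cells on which $V$ is nearly affine, so grid quadrature costs about $\kappa^{d/2}$ queries. We find the optimal exponent.

**Our contributions.** Let
$$\alpha_1:=\frac12,\qquad \alpha_d:=\max\Bigl\{1,\frac{d+2}6\Bigr\}\quad(d\ge2).$$

**Theorem 1 (optimal exponent, informal).** *Under either a Poincaré or a log-Sobolev inequality, the query complexity of estimating $Z$ to constant relative accuracy is $\kappa^{\alpha_d}$, up to a factor $(d\log\kappa)^{O(d)}$.*

The algorithm rests on a result about Markov chains.

**Theorem 2 (counting, informal).** *Given a reversible chain on $N$ weighted states with relaxation time $\tau$, the total weight can be estimated by examining $\widetilde O(\tau+(N\tau)^{1/3})$ states.*

These results have the following consequences.

- **Four is the critical dimension.** For $d\le4$, integration and sampling have the same exponent. For every $d\ge5$, integration is harder by a power of $\kappa$ (Corollary 8).
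- **Isoperimetry saves a cube root in high dimension.** The constants in our bounds do not depend on $d$. For $\kappa=d^A$ and large $d$, the logarithm of the complexity is $(\frac16\pm O(\frac1A))\,d\log\kappa$, against $\frac12d\log\kappa$ for the grid. The lower bound applies to every annealing scheme, including adaptive ones.
- **The mixing time enters through its cube root.** A sum of $N$ weights can be estimated from about $N^{1/3}$ uniform and weight-proportional samples, and this is optimal (Motwani et al., 2007; Beretta and Tětek, 2022). Generating those samples with a chain costs $\tau N^{1/3}$, which would give $\kappa^{d/6+1}$ here. Theorem 2 also combines the two kinds of samples, but it makes use of every state that the chain passes through. Intersections of random walks have been used to estimate the size of a graph (Ben-Hamou et al., 2018), in a model that charges for every step and has no uniform samples.

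## 2 Notation and setting

**Notation.** The letters $c,C$ denote positive universal constants that may change from line to line, and $[m]:=\{1,\dots,m\}$. The Poincaré and log-Sobolev constants of $\mu$ are the least numbers such that, for all locally Lipschitz $g$,
$$\operatorname{Var}_\mu g\le C_{\rm PI}\,\mathbb E_\mu\|\nabla g\|^2,\qquad \operatorname{Ent}_\mu(g^2)\le2C_{\rm LS}\,\mathbb E_\mu\|\nabla g\|^2 .$$
They satisfy $C_{\rm PI}\le C_{\rm LS}$. If $\|\nabla^2V\|_{\rm op}\le\beta$, then passing to $V(\cdot/\sqrt\beta)$ makes the smoothness $1$, multiplies both constants by $\beta$, and multiplies $Z$ by the known factor $\beta^{d/2}$. We therefore take $\beta=1$.

**Definition 3 (potential classes).** For $\kappa\ge3$, the class $\mathcal P(d,\kappa)$ consists of the $V\in C^2(\mathbb R^d)$ with $Z<\infty$ and
$$\|\nabla^2V\|_{\rm op}\le1,\qquad C_{\rm PI}(\mu)\le\kappa,\qquad V(0)-\inf V\le d\log\kappa .$$
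The subclass $\mathcal L(d,\kappa)$ also requires $C_{\rm LS}(\mu)\le\kappa$ and $\nabla V(0)=0$.

The condition on $V(0)$ says that the origin is a reasonable starting point. It holds if the origin is a mode, and more generally if $V(0)\le\mathbb E_\mu V$. Indeed, $\operatorname{Cov}\mu\preceq\kappa I$ bounds the entropy $\mathbb E_\mu V+\log Z$ by $\frac d2\log(2\pi e\kappa)$, while smoothness gives $Z\ge(2\pi)^{d/2}e^{-\inf V}$.

**Oracle model.** A query at $x$ returns $(V(x),\nabla V(x))$. Algorithms may be adaptive and randomized, and computation between queries is free.

**Definition 4 (query complexity).** For $\varepsilon\in(0,\frac12]$, let $\mathscr C_{\rm PI}(d,\kappa,\varepsilon)$ be the least $Q$ such that some algorithm making at most $Q$ queries outputs, for each $V\in\mathcal P(d,\kappa)$, an estimate with $|\log(\widehat Z/Z)|\le\varepsilon$ with probability at least $2/3$. Define $\mathscr C_{\rm LS}$ likewise using $\mathcal L(d,\kappa)$.

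Thus $\mathscr C_{\rm LS}\le\mathscr C_{\rm PI}$. We write $\Lambda:=(d\log\kappa)/\varepsilon$, which is at least $2$.

## 3 Counting with a Markov chain and the upper bound

Let $\mathcal X$ be a known countable set with unknown weights $w>0$ of finite sum $W$, and let $p:=w/W$. Let $P$ be an irreducible Markov kernel, reversible with respect to $p$, whose spectrum on mean-zero functions lies in $[0,1-1/\tau]$ for a known integer $\tau$. A *probe* of $y$ reveals $w(y)$ and $P(y,\cdot)$. Answers are stored, so returning to a state costs nothing.

**Theorem 5 (counting).** *Suppose that we know a state $y_0$, a set $\Omega$ of $N$ states, and $\zeta>0$ such that $p(y_0)\ge\zeta$ and $p(\mathcal X\setminus\Omega)\le\zeta/2$. Let $\ell:=\lceil\log_2(2\tau/\zeta^2)\rceil$ and $\varepsilon\in(0,1]$. With probability at least $0.9$, one can estimate $\log W$ within $\varepsilon$ using at most*
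$$C\ell^3\varepsilon^{-4}\bigl(\tau+(N\tau)^{1/3}\bigr)$$
*probes.*

*Proof.* See Appendix A.1. ∎

To see the idea, suppose that the chain needs $T\tau$ steps to visit $Q\gg\tau$ distinct states. Then $Q$ probes buy $T$ nearly independent samples. Call a state light if its probability is below $1/(QT)$.

If most visited states are not light, they form a set of known weight and of probability about $1/T$ or more. Another $T$ samples estimate this probability, and hence $W$. Otherwise the light states have total probability at least about $Q/(T\tau)$. Uniform sampling then estimates their total weight with $N\tau/Q^2$ probes, and the chain estimates their probability. The unknown $T$ has cancelled, and the costs balance at $Q^3=N\tau$.

A discretization with $N\approx\kappa^{d/2}$ and $\tau\approx\kappa$ gives the following.

**Theorem 6 (upper bound).** *For all $d\ge1$, $\kappa\ge3$ and $\varepsilon\in(0,\frac12]$, we have $\mathscr C_{\rm PI}(d,\kappa,\varepsilon)\le\Lambda^{Cd}\kappa^{\alpha_d}$.*

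*Proof.* See Appendix A.2. ∎

## 4 Sheet construction and the lower bound

**Theorem 7 (lower bound).** *For all $d\ge1$, $\kappa\ge3$ and $\varepsilon\in(0,\frac12]$, we have $\mathscr C_{\rm LS}(d,\kappa,\varepsilon)\ge\Lambda^{-Cd}\kappa^{\alpha_d}$.*

*Proof.* See Appendix B. ∎

For $d\le4$ we plant a heavy bump in a flat region, a technique used by Chewi et al. (2023) for sampling lower bounds. This cannot give an exponent above $1$, since a sampler finds the bump.

For $d\ge5$ we spread the mass over many two-dimensional sheets of side $m\approx\sqrt\kappa$. Two such sheets that touch at one point exchange mass in time about $m^2$, and finding that point takes about $m^2$ queries. We connect the sheets according to a random expander on $n$ vertices, so that $Z$ is roughly proportional to $n$.

An algorithm learns nothing about $n$ until it closes a cycle or lands on a remote sheet by chance. The first takes $m^2\sqrt n$ queries and the second takes $m^{d-2}/n$. At $n\approx m^{2(d-4)/3}$, both are $m^{(d+2)/3}$.

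**Corollary 8 (integration versus sampling).** *Fix $d$, and consider sampling within total variation distance $1/10$ over $\mathcal P(d,\kappa)$ or $\mathcal L(d,\kappa)$. For $d\le4$ the query complexity is $\kappa^{\alpha_d+o(1)}$. For $d\ge5$ it is at most $\kappa^{1+o(1)}$, whereas $\alpha_d>1$.*

*Proof.* See Appendix C. ∎

## 5 Conclusion

We have found the exponent of the condition number for estimating normalizing constants under isoperimetry in every dimension. The factor $\Lambda^{O(d)}$ is polylogarithmic for fixed $d$ and $\varepsilon$, but it dominates when $\kappa$ is below a fixed power of $d$, and our bounds are not sharp there. We have also not optimized the dependence on $\varepsilon$, and our algorithm economizes on queries rather than on running time.

## Appendix A. Proofs for the upper bound

### A.1 Proof of Theorem 5

We estimate each probability by waiting for $r$ successes.

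**Lemma 9 (waiting time).** *Let $\xi_1,\xi_2,\dots$ be $\{0,1\}$-valued with common mean $q>0$, and suppose that $\operatorname{Var}\sum_{i\le t}\xi_i\le3tq$ for all $t$. Let $\sigma$ be the index of the $r$-th success. If $\eta\le\frac12$ and $r\ge2/\eta$, then*
$$\Pr\{|q\sigma/r-1|>\eta\}\le\frac{21}{\eta^2r}.$$

*Proof.* If $\sigma>(1+\eta)r/q$, then the sum up to time $\lfloor(1+\eta)r/q\rfloor$ is less than $r$, although its mean lies in $[r+\eta r/2,\,3r/2]$. By Chebyshev's inequality this has probability at most $18/(\eta^2r)$. If $\sigma<(1-\eta)r/q$, then the sum up to time $\lfloor(1-\eta)r/q\rfloor$ exceeds its mean by at least $\eta r$. This has probability at most $3/(\eta^2r)$. ∎

The lemma applies to independent trials. It also applies to $\xi_i=\mathbf 1\{Y_{(i-1)\tau}\in A\}$ for a stationary run $(Y_t)$ of the chain, because $\operatorname{Cov}(\xi_i,\xi_j)\le e^{-|i-j|}p(A)$. In that case we write $\widehat p(A):=r/\sigma$. Each such estimate uses a fresh run.

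**The algorithm.** Set
$$\eta:=\frac\varepsilon3,\quad r:=\Bigl\lceil\frac{15000\,\ell}{\eta^2}\Bigr\rceil,\quad J:=3000r,\quad Q:=\bigl\lceil\max\{200J\tau,\ (800J\tau N)^{1/3}\}\bigr\rceil .$$
If $|\mathcal X|<Q$, probe every state. Otherwise run the following $2\ell+2$ estimators. Every run of the chain starts from $y_0$ and first discards $J\tau$ steps.

1. *Recapture.* Make $J$ independent runs, each until it has visited $Q$ distinct states. Let $B$ consist of these states and $y_0$. Return $w(B)/\widehat p(B)$.
2. *Light states,* one estimator for each $\theta=2^jw(y_0)$ with integer $|j|\le\ell$. Let $L_\theta:=\{y\in\Omega:w(y)\le\theta\}$. A trial draws $y$ uniformly from $\Omega$ and succeeds with probability $\mathbf 1\{y\in L_\theta\}\,w(y)/\theta$. Its overall success probability is $q_\theta=w(L_\theta)/(N\theta)$. Estimate this by $\widehat q_\theta:=r/\sigma$, and return $N\theta\,\widehat q_\theta/\widehat p(L_\theta)$.

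Abort any estimator that exceeds $2JQ$ probes, and output the value of any one that finishes. The total is $O(\ell JQ)$ probes, which is within the claimed bound.

**Accuracy.** After the discarded steps, a run is within total variation distance $\zeta^{-1/2}e^{-J}\le2^\ell e^{-J}$ of a stationary run. There are at most $2J$ runs. At a cost of $0.01$ in probability, we may therefore treat them as independent and stationary. For the analysis we extend all runs and trial sequences indefinitely.

At most $4\ell+3\le7\ell$ probabilities are estimated. If one of them is zero, its estimator never finishes. By Lemma 9, applied conditionally on $B$ for the first estimator, all the others satisfy $|q\sigma/r-1|\le\eta$ with probability at least $0.99$. Call this event $\mathcal A$. On $\mathcal A$, any returned value is within a factor $(1+\eta)/(1-\eta)\le e^\varepsilon$ of $W$.

**Some estimator finishes.** Let $T$ be the least integer such that a stationary run satisfies
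$$\Pr\bigl\{|\{Y_0,\dots,Y_{T\tau-1}\}|\ge Q\bigr\}\ge\frac1{600r}.$$
It exists by irreducibility. Also $Q\le T\tau$, and so $T\ge2$.

The first $3rT\tau$ times of a run are covered by $6r$ intervals of length $(T-1)\tau$. By minimality of $T$ and a union bound, with probability at least $0.99$ the run visits at most $6rQ$ states during these times. On this event and $\mathcal A$,
$$p(A)\ge\frac1{2T}\quad\Longrightarrow\quad\text{computing }\widehat p(A)\text{ takes at most }J\tau+6rQ\text{ probes},\tag{1}$$
because then $\sigma\le3rT$.

Let $\theta$ be the number of the form $2^jw(y_0)$, $j\in\mathbb Z$, that lies in $[\frac W{QT},\frac{2W}{QT})$. Let $L:=\{y\in\mathcal X:w(y)\le\theta\}$. There are three cases.

*Case 1: $T\ge1/\zeta$.* Then $p(B)\ge p(y_0)\ge1/T$.

*Case 2: $p(L)\le Q/(200JT\tau)$.* With probability at least $1-e^{-5}$, one of the $J$ runs collects its $Q$ states within its first $T\tau$ times. During those times the $J$ runs together make at most $Q/200$ visits to $L$ in expectation, and hence at most $Q/2$ with probability at least $0.99$. On both events $B$ contains at least $Q/2$ states outside $L$, so
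$$p(B)\ge\frac Q2\cdot\frac\theta W\ge\frac1{2T}.$$

In Cases 1 and 2, (1) shows that the recapture estimator uses at most $J(J\tau+Q)+1+J\tau+6rQ\le2JQ$ probes.

*Case 3: $T<1/\zeta$ and $p(L)>Q/(200JT\tau)$.* The algorithm tries this $\theta$, since
$$\frac{\zeta^2}\tau\le\frac1{T^2\tau}\le\frac1{QT}\le\frac\theta{w(y_0)}\le\frac1\zeta .$$
The choice of $Q$ gives $p(L)>1/T>\zeta$. Hence $p(L_\theta)\ge p(L)/2\ge1/(2T)$, and (1) applies to $L_\theta$. Moreover,
$$q_\theta=\frac{W\,p(L_\theta)}{N\theta}\ge\frac{QT}{2N}\cdot\frac Q{400JT\tau}=\frac{Q^2}{800J\tau N}\ge\frac1Q .$$
On $\mathcal A$, the uniform trials thus take at most $2rQ$ probes, and this estimator finishes.

The failure probabilities sum to at most $0.05$. ∎

### A.2 Proof of Theorem 6

We use two standard facts (Bakry et al., 2014, Chapter 4). Multiplying a density by a function with values in $[a,b]$ multiplies $C_{\rm PI}$ by at most $b/a$. Under a Poincaré inequality, every $1$-Lipschitz $h$ satisfies
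$$\Pr\{|h-\mathbb Eh|\ge t\}\le6\exp\bigl(-t/\sqrt{C_{\rm PI}}\bigr).\tag{2}$$

**The chain.** Let $\delta:=\sqrt{\varepsilon/d}$. On each cube $\delta(z+[0,1)^d)$ with $z\in\mathbb Z^d$, let $\widetilde V$ be the linearization of $V$ at the center. Then $|\widetilde V-V|\le\varepsilon/8$, so $\widetilde\mu\propto e^{-\widetilde V}$ has Poincaré constant at most $2\kappa$.

Let $\chi(t):=\cos^2(\pi t/2)\,\mathbf 1\{|t|\le1\}$, and for $y\in\mathbb Z^d$ let $\chi_y(x):=\prod_i\chi(x_i/\delta-y_i)$. These functions are $C^1$. Using $\cos^2+\sin^2=1$ in each coordinate,
$$\sum_y\chi_y=1,\qquad\sum_{y:\,\chi_y>0}\frac{\|\nabla\chi_y\|^2}{\chi_y}\le\frac{\pi^2d}{\delta^2}.\tag{3}$$
On $\mathcal X=\mathbb Z^d$, define
$$w(y):=\int\chi_y\,e^{-\widetilde V},\qquad P(y,y'):=\frac1{w(y)}\int\chi_y\chi_{y'}\,e^{-\widetilde V}.$$
A probe takes $2^d$ queries, and $|\log(W/Z)|\le\varepsilon/8$. The kernel $P$ is irreducible and reversible.

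**Relaxation time.** Let $X\sim\widetilde\mu$ and $\Pr\{Y=y\mid X\}=\chi_y(X)$, so that $Y\sim p$. For finitely supported $g$, put $G(x):=\sum_y\chi_y(x)g(y)$. Then
$$\langle g,Pg\rangle_p=\mathbb E\,G(X)^2\ge0,\qquad\langle g,(I-P)g\rangle_p=\mathbb E\operatorname{Var}(g(Y)\mid X).$$
Since $\nabla G=\sum_y(g(y)-G)\nabla\chi_y$, Cauchy–Schwarz and (3) give
$$\|\nabla G(x)\|^2\le\frac{10d}{\delta^2}\operatorname{Var}(g(Y)\mid X=x).$$
By the Poincaré inequality for $\widetilde\mu$,
$$\operatorname{Var}_pg=\mathbb E\operatorname{Var}(g(Y)\mid X)+\operatorname{Var}G(X)\le\Bigl(1+\frac{20\kappa d}{\delta^2}\Bigr)\langle g,(I-P)g\rangle_p .$$
Such $g$ are dense in $L^2(p)$, so we may take $\tau=\lceil1+20\kappa d^2/\varepsilon\rceil\le\Lambda^C\kappa$.

**Localization.** The variance of each coordinate under $\mu$ is at most $\kappa$. Half of the mass therefore lies within distance $\sqrt{2\kappa d}$ of the mean, and
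$$Z\le2(8\kappa d)^{d/2}e^{-\inf V}.$$
Smoothness gives $\|\nabla V(0)\|^2\le2(V(0)-\inf V)$, and hence $V-\inf V\le2d\log\kappa+1$ on the unit ball. The function $\chi_0$ is supported in this ball and has integral $\delta^d$. It follows that
$$\widetilde\mu\{\|x\|\le1\}\ge p(0)\ge\zeta:=(d\kappa/\varepsilon)^{-Cd}.$$

Apply (2) to $h=\|\cdot\|$. The last display forces $\mathbb E_{\widetilde\mu}h\le1+\sqrt{2\kappa}\log(6/\zeta)$. A second application gives $\widetilde\mu\{\|x\|\ge\rho\}\le\zeta/2$ for $\rho:=1+2\sqrt{2\kappa}\log(12/\zeta)$. Hence $\Omega:=\{y:\|y\|_\infty\le\rho/\delta+1\}$ satisfies
$$p(\mathcal X\setminus\Omega)\le\zeta/2,\qquad N=|\Omega|\le\Lambda^{Cd}\kappa^{d/2}.$$

Theorem 5, with $y_0=0$, accuracy $\varepsilon/2$ and $\ell\le\Lambda^C$, now uses at most $\Lambda^{Cd}(\kappa+\kappa^{(d+2)/6})$ queries. This proves the result for $d\ge2$. For $d=1$, probe all of $\Omega$ and return $w(\Omega)$, which lies in $[(1-\zeta/2)W,\,W]$. ∎

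## Appendix B. Proofs for the lower bound

### B.1 Potentials built from patterns

Let $m\ge m_0$ be an integer and let $k:=\lceil C_0d\log(dm)\rceil$, where $m_0$ and $C_0$ are large universal constants. Let
$$\gamma:=\mathcal N(0,m^2),\qquad\varphi(t):=(1-4t^2)_+^k .$$
For $z\in[m]$, let $\nu_z$ be the probability density proportional to $\varphi(t-z)\gamma(t)$. Let $\nu_*:=\gamma$.

A *pattern* is a string $S\in([m]\cup\{*\})^d$, and its density is $\nu_S:=\bigotimes_i\nu_{S_i}$. The sheets of Section 4 are the patterns with two stars. A list $\mathcal S$ of patterns, with repetitions allowed, defines
$$V_{\mathcal S}:=-\log\sum_{S\in\mathcal S}\nu_S,\qquad\text{so that }\ Z=|\mathcal S| .$$
A point $x$ *hits* $S$ if $|x_i-S_i|<\frac12$ whenever $S_i\ne*$. If $x$ does not hit $S$, then $\nu_S$ and its gradient vanish at $x$. The oracle's answer at $x$ therefore depends only on the patterns that $x$ hits.

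A *refinement* of $S$ is obtained by replacing at most two stars with elements of $[m]$. Two patterns are *in contact* if they have a common refinement. A list $\mathcal S$ is *admissible* if:

- it has at most $m^d$ entries, exactly one of which is $(*,\dots,*)$;
- there is a graph on $\mathcal S$ of degree at most $15$, whose edges join patterns in contact, such that for all $t\in\mathbb R^{\mathcal S}$,
$$\min_{\bar t\in\mathbb R}\sum_S(t_S-\bar t)^2\le225d^2\sum_{S\sim S'}(t_S-t_{S'})^2 .\tag{4}$$

**Lemma 10 (admissible lists give valid potentials).** *Let $\beta:=300k^3$. If $\mathcal S$ is admissible and $\kappa\ge Ck^8m^2$, then $V_{\mathcal S}(\cdot/\sqrt\beta)\in\mathcal L(d,\kappa)$.*

The proof is in Appendix B.6. The rescaling does not depend on $\mathcal S$, so we ignore it when counting queries.

### B.2 Proof of Theorem 7

It is enough to treat $\varepsilon=\frac12$. Take $m:=\lfloor\sqrt\kappa/\Lambda^{C_1}\rfloor$. If $m<m_0$, then the claimed bound is at most $1$ for large $C$. One query is always needed, because the class is closed under adding constants to $V$.

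So assume $m\ge m_0$. Since $k\le C\Lambda^2$, a large universal $C_1$ makes $\kappa$ large enough for Lemma 10. It now suffices to show that estimating $|\mathcal S|$ within a factor $2$, over admissible lists, takes at least $cm^{2\alpha_d}/\sqrt d$ queries.

**Dimensions $d\le4$.** Let $j:=\min\{d,2\}=2\alpha_d$. Let $\mathcal S_0$ consist of the patterns with $i$ stars followed by $d-i$ ones, for $j\le i\le d$. Form $\mathcal S_u$ by adding $4|\mathcal S_0|$ copies of $(u,1,\dots,1)$, where $u$ is uniform in $[m]^j$. Both lists have at most $15$ entries and a connected contact graph, so both are admissible.

Run an algorithm with $Q$ queries and the same random seed on the two lists. The runs differ only if a query of the first run hits the added pattern, which has probability at most $Q/m^j$. Since $|\mathcal S_u|=5|\mathcal S_0|$, the runs of a correct algorithm differ with probability at least $1/3$. Hence $Q\ge m^j/3$.

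**Dimensions $d\ge5$.** Put
$$s:=d-4,\quad n_0:=\Bigl\lfloor\frac{m^{2s/3}}{10(4s+3)}\Bigr\rfloor,\quad K:=\Bigl\lfloor\frac{\sqrt{n_0}}{300}\Bigr\rfloor,\quad Q:=\bigl\lfloor10^{-8}m^2\sqrt{n_0}\bigr\rfloor .$$
Taking $m_0$ large makes $n_0$ large for all $s\ge1$. Note that $Q\ge cm^{(d+2)/3}/\sqrt d$.

For $n\in\{n_0,10n_0\}$, draw two independent uniform permutations of $[n]$ and join each vertex to its two images. This gives a $4$-regular multigraph with $2n$ edges. Call vertex $1$ the root. Draw the following labels independently and uniformly:

- a *key* $u_v\in[m]^2$ and a string $h_v\in[m]^s$ for each non-root vertex $v$;
- an *address* $a_e\in[m]^{s+2}$ for each edge $e$.

The root's key and string consist of ones. The list $\mathcal S$ has three parts.

1. The *gate* of an edge $e$ is $(*,*,a_e)$.
2. The *gadget* of a vertex $v$ consists of its *hub* $(u_v,h_v,*,*)$ and, for each of the four edge ends $e$ at $v$, the patterns
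$$S_{v,e,j}:=(u_v,\ h_{v,1},\dots,h_{v,j},\ *,*,\ a_{e,j+3},\dots,a_{e,s+2}),\qquad0\le j<s .$$
3. The *stem* consists of the patterns with $i$ ones followed by $d-i$ stars, for $0\le i\le d-3$.

Thus $|\mathcal S|=Z_n:=(4s+3)n+d-2$, and $Z_{10n_0}\ge5Z_{n_0}$.

Fix an algorithm making at most $Q$ queries. Let $O_t$ consist of the root and all vertices whose gadget has been hit by one of the first $t$ queries. Let $O_t^+$ be $O_t$ together with its neighbors. Query $t$ is a *jump* if it hits a gate with no endpoint in $O_{t-1}$, or the gadget of a vertex outside $O_{t-1}^+$.

**Lemma 11 (properties of the random list).** *For each $n\in\{n_0,10n_0\}$:*

- **(P.1)** *(admissibility) $\mathcal S$ is admissible with probability at least $0.99$.*
- **(P.2)** *(no jumps) With probability at least $0.99$, no query is a jump.*
- **(P.3)** *(slow exploration) With probability at least $0.98$, $|O_Q|\le K$.*

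We prove these properties in Appendices B.3–B.5. The remaining step is a birthday argument of the kind used in graph property testing (Goldreich and Ron, 2002).

Consider a simulator that maintains a set $O$, initially containing only the root. It keeps exposed all edges incident to $O^+$, their addresses, and the labels of the vertices of $O^+$. It answers a query using only the stem, the gadgets of $O^+$ and the gates incident to $O$. It then adds to $O$ the vertices of $O^+$ whose gadgets were hit, and aborts if $|O|>K$.

On the events in (P.2) and (P.3), induction over the queries shows that the simulator gives the true answers. The real and simulated outputs therefore differ with probability at most $0.03$.

The simulator exposes at most $20K$ edges. Each exposure reveals a value of a permutation or of its inverse, which is uniform over at least $n-20K$ possibilities. The probability that some exposure leads to a previously seen vertex is at most
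$$\frac{20K(20K+1)}{n-20K}\le0.01 .$$
Until that happens, the exposed labelled graph can be coupled with the one obtained by running the simulator on the infinite $4$-regular tree, with independent labels and the same root labels. The names of the vertices play no part in the answers. So for both values of $n$, the real output is within total variation distance $0.04$ of the output on the tree, whose law does not depend on $n$.

If the algorithm were correct, then by (P.1) the output on the tree would lie in $[Z_n/2,2Z_n]$ with probability at least $0.99\cdot\frac23-0.04>\frac12$, for both values of $n$. The two intervals are disjoint, a contradiction. ∎

### B.3 Proof of Property (P.1)

We have $Z_n\le m^{2s/3}+d\le m^d$, and the all-star pattern occurs once, in the stem.

The formula for $S_{v,e,j}$ gives the hub at $j=s$. Consecutive patterns $S_{v,e,j}$ and $S_{v,e,j+1}$ have two stars each and agree wherever neither has a star, so they are in contact. The same holds for $S_{v,e,0}$ and the gate of $e$. Each edge of the multigraph thus becomes a path of length $2s+2$ between hubs. The stem is a path of length $d-2$ starting at the root's hub. The union of these paths is a graph on $\mathcal S$ of degree at most $5$.

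By Friedman (2008), the second adjacency eigenvalue of our random multigraph is at most $2\sqrt3+0.03<3.5$ with probability tending to $1$ as $n\to\infty$. Assume this event. Given $t\in\mathbb R^{\mathcal S}$, let $t_v$ be its value at the hub of $v$, and let $\bar t$ be the mean of these values. Let $E_\Gamma$ be the sum of squared increments of $t$ along a path $\Gamma$, and let $E:=\sum_\Gamma E_\Gamma$. All paths have length at most $2d$, so
$$\sum_v(t_v-\bar t)^2\le2\sum_{e=vv'}(t_v-t_{v'})^2\le4dE .$$
If $S$ lies on a path $\Gamma$ starting at the hub of $v$, then $(t_S-\bar t)^2\le2(t_v-\bar t)^2+4dE_\Gamma$. Each path has at most $3d$ entries. Orienting edges along the permutations, each hub starts at most three paths. Summing gives $\sum_S(t_S-\bar t)^2\le84d^2E$, which implies (4). ∎

### B.4 Proof of Property (P.2)

Condition on the multigraph and on the algorithm's seed.

Suppose that the first jump hits the gate of an edge $e$ with no endpoint in $O_{t-1}$. No earlier query has hit the gadgets of the endpoints. No earlier query has hit this gate either, since that would have been a jump. The first $t$ queries therefore coincide with those made against the list from which this gate and these gadgets are deleted. That list is independent of $a_e$. Hence this event has probability at most $Qm^{-(s+2)}$.

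Suppose instead that the first jump hits a given pattern in the gadget of some $v\notin O_{t-1}^+$. In the same way, no earlier query has hit the gadgets of $v$ and its neighbors, or the gates at $v$. Delete all of these. The remaining list is independent of $u_v$, $h_v$ and the addresses of the edges at $v$. The given pattern has $s+2$ independent uniform entries taken from those labels. So this event also has probability at most $Qm^{-(s+2)}$.

There are $(4s+3)n\le m^{2s/3}$ gate and gadget patterns, and $Q\le10^{-8}m^{2+s/3}$. A union bound finishes the proof. ∎

### B.5 Proof of Property (P.3)

Say that a non-root vertex *covers* $b\in\mathbb R^{s+2}$ if $b$ hits one of its gadget patterns with the first two entries removed. We first show that no point is covered by $60$ vertices, except with probability $1/m$.

It suffices to consider $b\in[m]^{s+2}$, because moving each coordinate to a nearest element of $[m]$ preserves all hits. A given vertex covers a given $b$ with probability at most $(4s+1)m^{-s}$. These events are independent for pairwise non-adjacent vertices, and any $60$ vertices include $12$ that are pairwise non-adjacent. The probability in question is therefore at most
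$$m^{s+2}\bigl(n(4s+1)m^{-s}\bigr)^{12}\le m^{s+2-4s}\le\frac1m\le0.01 .$$

Now condition on everything except the keys, and assume that no point is covered by $60$ vertices. The answer to a query $x$ is determined by at most $60$ guesses. For each $v$ covering $(x_3,\dots,x_d)$, the guess asks whether $u_v$ is the lattice point nearest to $(x_1,x_2)$. A non-root vertex enters $O_Q$ only through a correct guess.

Given the outcomes of earlier guesses, each undiscovered key is uniform over its untried values. Each of the first $m^2/2$ guesses at a vertex thus succeeds with conditional probability at most $2/m^2$. At most $120Q/m^2$ vertices receive more than $m^2/2$ guesses. Hence $\mathbb E|O_Q|-1\le240Q/m^2$, and Markov's inequality gives
$$\Pr\{|O_Q|>K\}\le\frac{240Q}{m^2K}\le0.01 .\qquad∎$$

### B.6 Proof of Lemma 10

Write $\mathcal E_S(g):=\mathbb E_{\nu_S}\|\nabla g\|^2$. Each $\nu_S$ is $m^{-2}$-strongly log-concave, so its log-Sobolev and Poincaré constants are at most $m^2$ by the Bakry–Émery criterion. Also, $\gamma\asymp1/m$ on $[-2m,2m]$ and $\varphi(t)\ge\frac12$ for $|t|\le1/(3\sqrt k)$. Therefore
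$$\int\varphi(t-z)\gamma(t)\,dt\ge\frac c{m\sqrt k}\quad\text{and}\quad\nu_z\le C\sqrt k\qquad(z\in[m]).\tag{5}$$

The next estimate is the reason that a refinement may fix only two stars.

**Lemma 12 (contact).** *If $S'$ is a refinement of $S$, then $(\mathbb E_{\nu_S}g-\mathbb E_{\nu_{S'}}g)^2\le Ck^2m^2\,\mathcal E_S(g)$.*

*Proof.* Integrate out the coordinates on which the patterns agree. By Jensen's inequality, it suffices to treat $\nu_S=\gamma^{\otimes j}$ and $S'=z\in[m]^j$, with $j\in\{1,2\}$.

Let $\lambda_i$ be the uniform measure on the cube of side $2^i$ centered at $z$, for $0\le i\le I$, where $m\le2^I<2m$. These cubes lie in $[-2m,2m]^j$, where $\gamma^{\otimes j}\ge cm^{-j}$. The Poincaré inequality on a cube gives
$$\operatorname{Var}_{\lambda_i}g\le2^{(2-j)i}\int_{[-2m,2m]^j}\|\nabla g\|^2\le Cm^2\mathcal E_S(g),$$
using $j\le2$. The same bound holds for $\operatorname{Var}_{\nu_S}g$.

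If two probability measures satisfy $\lambda\le R\lambda'$, then $(\mathbb E_\lambda g-\mathbb E_{\lambda'}g)^2\le R\operatorname{Var}_{\lambda'}g$. Apply this along the comparisons
$$\nu_{S'}\le Ck\,\lambda_0,\qquad\lambda_{i-1}\le4\lambda_i,\qquad\lambda_I\le C\nu_S .$$
The means under $\nu_{S'}$ and $\nu_S$ differ by at most $C(\sqrt k+I+1)\,m\sqrt{\mathcal E_S(g)}$, and $I\le k$. ∎

**Functional inequalities.** We use the usual decomposition of a mixture into within-component and between-component terms (see, e.g., Madras and Randall, 2002; Ge et al., 2018). Let $M:=|\mathcal S|$, so that $\mu=\frac1M\sum_S\nu_S$ and $\mathcal E(g):=\mathbb E_\mu\|\nabla g\|^2=\frac1M\sum_S\mathcal E_S(g)$.

Put $t_S:=\mathbb E_{\nu_S}g$. For patterns in contact, Lemma 12 applied to a common refinement gives
$$(t_S-t_{S'})^2\le Ck^2m^2\bigl(\mathcal E_S(g)+\mathcal E_{S'}(g)\bigr).$$
By (4), the degree bound and $d\le k$,
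$$\operatorname{Var}_\mu g=\frac1M\sum_S\operatorname{Var}_{\nu_S}g+\min_{\bar t}\frac1M\sum_S(t_S-\bar t)^2\le Ck^4m^2\,\mathcal E(g).$$

Next let $f(S):=\|g\|_{L^2(\nu_S)}$, viewed as a function on $M$ equally likely points. Then
$$\operatorname{Ent}_\mu(g^2)=\frac1M\sum_S\operatorname{Ent}_{\nu_S}(g^2)+\operatorname{Ent}(f^2)\le2m^2\mathcal E(g)+\operatorname{Ent}(f^2).$$
Rothaus' lemma (Bakry et al., 2014, Lemma 5.1.4) states that $\operatorname{Ent}(f^2)\le\operatorname{Ent}((f-\mathbb Ef)^2)+2\operatorname{Var}f$. On $M$ equally likely points, the right side is at most $(2+\log M)\operatorname{Var}f$.

The triangle inequality gives $\bigl|f(S)-|\mathbb E_\mu g|\bigr|\le\|g-\mathbb E_\mu g\|_{L^2(\nu_S)}$, so $\operatorname{Var}f\le\operatorname{Var}_\mu g$. Since $\log M\le k$, we conclude that $C_{\rm LS}(\mu)\le Ck^5m^2$.

**Smoothness.** Write $e^{-V_{\mathcal S}}=\gamma^{\otimes d}F$, where
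$$F=\sum_Sc_S\Phi_S,\qquad\Phi_S(x):=\prod_{i:\,S_i\ne*}\varphi(x_i-S_i)\in[0,1].$$
The all-star pattern ensures $F\ge1$. By (5) and the choice of $C_0$,
$$A:=\sum_Sc_S\le(Cm^2\sqrt k)^d\le e^k .$$
Direct differentiation gives $|\partial_i\Phi_S|\le4k\,\Phi_S^{1-1/k}$ and $|\partial_i\partial_{i'}\Phi_S|\le16k^2\Phi_S^{1-2/k}$. For $j\in\{1,2\}$, Hölder's inequality gives
$$\sum_Sc_S\Phi_S^{1-j/k}\le F^{1-j/k}A^{j/k}\le e^jF .$$
Every entry of $\nabla^2\log F$ is thus at most $32e^2k^2$ in absolute value. So $V_{\mathcal S}$ is $C^2$, with $\|\nabla^2V_{\mathcal S}\|_{\rm op}\le m^{-2}+32e^2k^2d\le\beta$. After rescaling, the log-Sobolev constant is at most $Ck^8m^2\le\kappa$.

**The origin.** The origin hits only the all-star pattern, so $F(0)=1$ and $\nabla V_{\mathcal S}(0)=0$. Since $F\le A$ everywhere, $V_{\mathcal S}(0)-\inf V_{\mathcal S}\le\log A\le d\log\kappa$. ∎

## Appendix C. Proof of Corollary 8

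For the upper bounds, use the chain of Appendix A.2 with $\varepsilon=1/10$. Run it from $0$ for $\lceil\tau\log(40/\zeta)\rceil$ steps, reaching a state $y$, and output a point with density proportional to $\chi_ye^{-\widetilde V}$. The output is within total variation distance $1/40$ of $\widetilde\mu$, which is within $1/40$ of $\mu$. This takes $\kappa^{1+o(1)}$ queries. For $d=1$, probe all of $\Omega$ and draw $y$ from $p$ conditioned on $\Omega$, which takes $\kappa^{1/2+o(1)}$ queries.

For the lower bound when $d\le4$, use the lists $\mathcal S_u$ of Appendix B.2. The points that hit the added pattern carry mass at least $4/5$, so a correct sampler outputs one with probability at least $7/10$. Treating the output as one more query, the comparison with $\mathcal S_0$ bounds this probability by $(Q+1)/m^{2\alpha_d}$. Hence $Q\ge\kappa^{\alpha_d-o(1)}$. ∎
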